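# Lower bounds on the cost of evaluating smoothing functions for semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-interior continuation methods for semidefinite complementarity problems evaluate their smoothing function by an eigenvalue factorization. We study how much of this work a different function could save. Consider a function of two $n\times n$ symmetric matrices that vanishes on the central set, or is orthogonally invariant and bounded there. Suppose that its Newton matrix for $F(x)=x+q$ and the inverse of this matrix are bounded by a constant at central points of size at most $R$ times the smoothing parameter $\mu$. Then its evaluation takes $\Omega(\min\{\sqrt n,\log\log R\})$ matrix products, inversions, transpositions and unpivoted Cholesky factorizations, even if linear combinations with arbitrary differentiable scalar coefficients are free. The Chen–Mangasarian class attains this order. We also show that a finite program for a smoothing function with $O(\mu)$ smoothing error needs at least $n$ root extractions and comparisons in total. Finally, we construct an analytic smoothing function whose Newton matrices are invertible for all monotone problems and which uses $O(\sqrt n\log n)$ matrix operations, $n+1$ square roots and no eigenvalues. All counts refer to exact real arithmetic.

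**Key words.** semidefinite complementarity problem – smoothing function – non-interior continuation – Cholesky factorization – lower bound

## 1. Introduction

Smoothing methods are an established alternative to interior-point methods for complementarity problems [3, 11]. Chen and Tseng [4] carried them over to the semidefinite complementarity problem (SDCP), and a path-following variant for conic programs is now known to have polynomial iteration complexity [5]. Less is known about the work within an iteration. The smoothing functions of [4] are evaluated by eigenvalue factorization. The experiments there identify these evaluations, repeated in the line search, as the reason why the method ran two to four times slower than interior-point codes. In this paper we ask how cheap a smoothing function can be.

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, with $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$ and Frobenius norm $\|\cdot\|$. Given a continuously differentiable $F:\mathcal S\to\mathcal S$, the SDCP asks for $z=(x,y)$ with

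$$x\succeq0,\qquad y\succeq0,\qquad \langle x,y\rangle=0,\qquad F(x)=y. \tag{1}$$

We assume that a solution exists. For $\mu\ge0$, define the *central set* and its truncation by

$$\mathcal C_\mu:=\{(x,y): x\succeq0,\ y\succeq0,\ xy=\mu^2I\},\qquad \mathcal C_\mu(R):=\{(x,y)\in\mathcal C_\mu: I\preceq x+y\preceq RI\}.$$

By a *smoothing function* we mean a family $\phi_\mu:\mathcal S\times\mathcal S\to\mathcal S$, $\mu>0$, for which there are a function $\phi_0$ and a constant $\varrho$ with

$$\|\phi_\mu(z)-\phi_0(z)\|\le\sqrt n\,\varrho\mu\quad\forall z,\mu,\qquad \phi_0^{-1}(0)=\mathcal C_0. \tag{2}$$

The method of [4] applies damped Newton steps to $H_\mu(z):=(\phi_\mu(z),F(x)-y)$. It decreases $\mu$ while keeping $(z,\mu)$ in $\mathcal N_\beta:=\{(z,\mu):\|H_\mu(z)\|\le\beta\mu\}$. Its main examples are the Chen–Mangasarian functions

$$\phi_\mu(x,y)=x-\mu g((x-y)/\mu),\qquad g\in\mathcal{CM}. \tag{3}$$

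Here $\mathcal{CM}$ consists of the convex $C^1$ functions with $0<g'<1$ and $g(\tau)-\max\{0,\tau\}\to0$ as $|\tau|\to\infty$. This class contains the Chen–Harker–Kanzow–Smale (CHKS) function

$$\psi_\mu(x,y):=\tfrac12\big(x+y-((x-y)^2+4\mu^2I)^{1/2}\big). \tag{4}$$

The other example is the smoothed Fischer–Burmeister (FB) function $x+y-(x^2+y^2+2\mu^2I)^{1/2}$. All are homogeneous in $(z,\mu)$, so we may normalize $\mu$ to $1$, or to $0$ for the limit $\phi_0$.

We now describe how we count matrix operations. A *$k$-step program* starts from $X_{-2}=I$, $X_{-1}=x$, $X_0=y$ and computes, for $l=1,\dots,k$,

$$X_l=U_lV_l,\quad\text{or}\quad X_l=U_l^{-1},\quad\text{or}\quad X_l=U_l^T,\quad\text{or}\quad X_l=\mathrm{chol}(U_l+U_l^T). \tag{5}$$

Here $U_l,V_l$ are linear combinations of the earlier matrices, and $\mathrm{chol}$ is the lower triangular Cholesky factor of a positive definite matrix, without pivoting. The output $\Phi(z;c)$ is a linear combination of all the $X_l$. The vector $c\in\Re^N$, with $N:=k^2+6k+3$, collects the coefficients.

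A function $\phi:\mathcal S\times\mathcal S\to\mathcal S$ has *cost at most $k$ at $\bar z$* if $\phi(z)=\Phi(z;c(z))$ near $\bar z$, for some $k$-step program and some map $c(\cdot)$ differentiable at $\bar z$. The program may depend on $\bar z$, and the computation of $c(z)$ is free. The interior-point residuals $xy+yx-2I$ and $\mathrm{chol}(x)^Ty\,\mathrm{chol}(x)-I$ have cost at most four.

We say that $\phi$ is *$\kappa$-regular at $\bar z=(\bar x,\bar y)$* if

$$\kappa^{-1}\|u\|\le\|\nabla\phi(\bar z)(u,u)\|\le\kappa\|u\|\qquad\forall u\in\mathcal S, \tag{6}$$

$$\|\nabla\phi(\bar z)([\Omega,\bar x],[\Omega,\bar y])\|\le\kappa\|\Omega\|\qquad\forall\,\Omega=-\Omega^T, \tag{7}$$

where $[\Omega,x]:=\Omega x-x\Omega$. The operator in (6) is the Newton matrix for $F(x)=x+q$ after $y$ is eliminated. Uniform bounds of this kind underlie the linear convergence result of [4].

Condition (7) holds on $\mathcal C_\mu$ whenever $\phi$ vanishes on $\mathcal C_\mu$. It also holds if $\phi$ is orthogonally invariant and $\phi(\bar z)$ has spectral norm at most $\kappa/2$, since its left-hand side is then $\|[\Omega,\phi(\bar z)]\|$. The CHKS and FB functions satisfy $\phi_1=0$ and $\nabla\phi_1(u,u)=u$ on $\mathcal C_1$, so they are $2$-regular there. By [4, Lemma 1], each function (3) is $2\max\{1,g(0)\}$-regular there.

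In Secs. 2 and 3 we show that $\kappa$-regularity on $\mathcal C_\mu(R)$ forces a cost of order $\min\{\sqrt n,\log\log_\kappa R\}$; see Prop. 1 and Cor. 1. In particular, uniform regularity on the whole central set requires $\Omega(\sqrt n)$ of the operations (5). In Sec. 4 we show that this order is attained for fixed $\kappa\ge4$. In Sec. 5 we prove that (2) alone forces $n$ root extractions and comparisons in any finite program. In Secs. 6 and 7 we construct a function that meets the $\sqrt n$ bound within a logarithmic factor and the root bound within one. It retains the invertibility of $\nabla H_\mu$ for monotone $F$; see Prop. 4 and Cor. 2.

The closest earlier results concern a prescribed function. Rational approximation theory [13, 14] governs the number of operations needed to approximate the matrix sign or absolute value, and [10] develops polynomial approximations of the semidefinite projection. Paterson and Stockmeyer [15] showed that $\Theta(\sqrt n)$ nonscalar multiplications are needed for a generic polynomial of degree $n$. These bounds do not apply when the function is ours to choose. Indeed, the scalar function $(xy-1)/(x+y)$ is regular on $\mathcal C_1$, so our obstruction must come from off-diagonal entries. We know of no earlier lower bound on the evaluation cost of smoothing functions.

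In what follows, $\|\cdot\|_2$ is the spectral norm, $|a|:=(a^Ta)^{1/2}$, and $x\bullet y:=(xy+yx)/2$. A dot denotes a directional derivative. Orthogonal invariance means that $\phi(pxp^T,pyp^T)=p\phi(x,y)p^T$ for all orthogonal $p$. Constants in $O(\cdot)$ are absolute.

## 2. Programs on $2\times2$ matrices

In this section and the next, we fix $\mu\in\{0,1\}$, $\kappa\ge2$ and $k\ge1$. In this section we also fix one of the $4^k$ sequences of operations in (5).

Given $c\in\Re^N$, call a pair $s,t>0$ *admissible* if the program with the constant coefficients $c$ is defined at

$$x=\mathrm{diag}[s,\mu^2/t],\qquad y=\mathrm{diag}[\mu^2/s,t].$$

Each $X_l$ is then diagonal. Its first entry depends only on $s$ and its second only on $t$.

Now perturb the off-diagonal entries of $x$ and $y$. The diagonal of each $\dot X_l$ vanishes. For $\{i,j\}=\{1,2\}$, the first three operations in (5) give, respectively,

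$$\dot X_{ij}=\dot U_{ij}V_{jj}+U_{ii}\dot V_{ij},\qquad \dot X_{ij}=-X_{ii}\dot U_{ij}X_{jj},\qquad \dot X_{ij}=\dot U_{ji}, \tag{8}$$

and the fourth gives

$$\dot X_{12}=0,\qquad \dot X_{21}=(\dot U_{12}+\dot U_{21})/X_{11}. \tag{9}$$

Let $K(s,t)$ and $K'(s,t)$ be the derivatives of $\Phi_{12}$ with respect to $x_{12}=x_{21}$ and $y_{12}=y_{21}$. Call $(s,t)$ *good* if it is admissible and

$$\frac{t}{2\kappa}\le(s+t)\,|K(s,t)|\le2\kappa t. \tag{10}$$

We will see in Sec. 3 that regularity forces many pairs to be good. A good pair $(\kappa^\sigma,\kappa^\tau)$ satisfies

$$\big|\log_\kappa|K(\kappa^\sigma,\kappa^\tau)|-\min\{0,\tau-\sigma\}\big|\le3. \tag{11}$$

The function $\min\{0,\tau-\sigma\}$ has a concave corner at $\tau=\sigma$. The following lemma, a Newton polygon argument combined with Hadamard's three-lines theorem, shows that an algebraic function cannot imitate such a corner far from its singularities.

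**Lemma 1.** *Let $f\not\equiv0$ be holomorphic on a vertical strip and have a purely imaginary period. Suppose that $P(\kappa^\zeta,f(\zeta))\equiv0$ for a nonzero polynomial $P$ with at most $p$ monomials. Then $M(\tau):=\max_{\mathrm{Re}\,\zeta=\tau}\log_\kappa|f(\zeta)|$ is convex, and*

$$M(\tau)\le\log_\kappa|f(\tau)|+p^3$$

*for all but at most $p^3$ integers $\tau$ in the strip.*

*Proof.* Convexity is the three-lines theorem. Let $P_{ij}$ denote the nonzero coefficients of $P$. If $f(\zeta)\ne0$, the largest term of $P(\kappa^\zeta,f(\zeta))$ is at most $p$ times the second largest in modulus. Hence, with $\tau=\mathrm{Re}\,\zeta$, some $(i,j)\ne(i',j')$ satisfy

$$\big|\log_\kappa|P_{ij}/P_{i'j'}|+(i-i')\tau+(j-j')\log_\kappa|f(\zeta)|\big|\le\log_2p.$$

There are at most $p^2/2$ such pairs of exponents. A pair with $j=j'$ confines $\tau$ to an interval containing at most $2p$ integers. Discard these integers.

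For any remaining $\tau$, the finite values of $\log_\kappa|f|$ on the line $\mathrm{Re}\,\zeta=\tau$ lie in a union of intervals of total length at most $p^3$. The values of $|f|$ on this line form an interval other than $\{0\}$. So $\log_\kappa|f|$ varies by at most $p^3$ along the line. □

Fix an integer $L\ge3$. A *cluster* is an integer pair $(\sigma,\ell)$ with $2L<\sigma\le2L+L^2$ and $1\le\ell\le L$, so there are $L^3$ clusters. We say that $c$ *resolves* the cluster if $(\kappa^\sigma,\kappa^\tau)$ is good for each $\tau\in\{\sigma-\ell,\sigma,\sigma+\ell\}$. The next lemma rests on the fact that the singularities of $K(s,\cdot)$ do not move with $s$.

**Lemma 2.** *Each $c\in\Re^N$ resolves at most $2^{O(k)}L^2$ clusters.*

*Proof.* Introduce complex variables $t,t',\xi_1,\dots,\xi_k$, where $\xi_l$ stands for the second diagonal entry of $X_l$. Add a variable $\xi_l'$ for each Cholesky step. Impose $tt'=1$ and, according to the operation in step $l$,

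$$\xi_l=U_lV_l,\qquad \xi_lU_l=1,\qquad \xi_l=U_l,\qquad\text{or}\qquad \xi_l^2=2U_l,\ \ \xi_l\xi_l'=1.$$

Here $U_l,V_l$ are the corresponding affine functions of the earlier variables. Let $W$ be the solution set. We may assume that $W$ is nonempty.

The Jacobian with respect to the variables other than $t$ is triangular and nonsingular on $W$. So $W$ is a smooth curve and $t:W\to\mathbb C$ is locally biholomorphic. By Bézout's inequality, $W$ has degree at most $2^{2k+1}$, and hence at most that many branches at infinity. Let $\Sigma$ be the set of finite limits of $t$ along these branches. Over $\mathbb C\setminus\Sigma$ the map $t$ is proper, so it is a finite covering. Neither $W$ nor $\Sigma$ depends on $s$.

At most $(2L+3)|\Sigma|$ values of $\sigma$ lie within $L+1$ of $\log_\kappa|t|$ for some $t\in\Sigma$. They account for at most $2^{O(k)}L^2$ clusters.

Consider any other $\sigma$ that occurs in a resolved cluster, and put $s=\kappa^\sigma$. On the strip $|\mathrm{Re}\,\zeta-\sigma|<L+1$, lift $\zeta\mapsto\kappa^\zeta$ to $W$, starting from the actual run at $t=\kappa^\sigma$. The lift has an imaginary period because the covering is finite. For real $\zeta$ it is real, and its Cholesky variables stay positive because they cannot vanish. So it agrees with the actual run for all real $\zeta$ in the strip.

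By (8) and (9), $K(s,\cdot)$ is a polynomial of degree at most $k$ in the coordinates of $W$. The image of $W$ under $(t,K)$ therefore lies on a plane curve of degree at most $k2^{2k+1}$. Thus Lemma 1 applies to $f(\zeta)=K(s,\kappa^\zeta)$ with $p=2^{O(k)}$. If $(\sigma,\ell)$ is resolved and neither of $\sigma\pm\ell$ is exceptional in Lemma 1, then (11) gives

$$-6\le2M(\sigma)\le M(\sigma-\ell)+M(\sigma+\ell)\le-\ell+6+2p^3.$$

So at most $12+3p^3$ clusters with this $\sigma$ are resolved. Summing over the $L^2$ values of $\sigma$ completes the proof. □

The coefficients may be adapted to the input, so we must also count the different ways in which they can act. We use Warren's theorem [19] in the form given in [7]: $m\ge N$ real polynomials of degree at most $D$ in $N$ variables realize at most $(8eDm/N)^N$ sign vectors in $\{-1,0,1\}^m$.

**Lemma 3.** *As $c$ ranges over $\Re^N$, the set of resolved clusters takes at most $(2^{O(k)}L^3)^N$ values.*

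*Proof.* Fix $(s,t)$. Whether this pair is good is decided by $O(k)$ successive sign tests, namely those for admissibility and those for (10). By (5), (8) and (9), the tested quantities are computed from $c$ in $O(k)$ stages. Each stage takes a reciprocal, a square root, or a polynomial of bounded degree in $c$ and the earlier values.

Keep all values over a common denominator, using $\sqrt{P/Q}=\sqrt{PQ^3}/Q^2$. Numerators and denominators are then polynomials in $c$ and at most $2k$ roots $r_j=\sqrt{G_j(c,r_1,\dots,r_{j-1})}$. Assign to $r_j$ half the degree of $G_j$. Each stage multiplies the degree bound by a constant, so all degrees are $2^{O(k)}$.

When $G_j>0$, the sign of $P+Qr_j$ is determined by the signs of $P$, $Q$ and $P^2-Q^2G_j$. Eliminating the last root in this way triples the number of polynomials and at most doubles their degree. After all roots are eliminated, goodness of $(s,t)$ is determined by the signs of $2^{O(k)}$ polynomials in $c$ of degree $2^{O(k)}$. Apply Warren's theorem to the polynomials of the at most $3L^3$ relevant pairs. □

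## 3. Lower bound on the number of matrix operations

Using Lemmas 2 and 3, we now find one point at which every short program fails. The comparison between parameters and randomly placed test points follows the counting arguments of learning theory [7, 18].

**Proposition 1.** *There is an absolute constant $\alpha$ with the following property. Let $\mu\in\{0,1\}$, $\kappa\ge2$, $k\ge1$, and*

$$n\ge28(k+3)^2,\qquad R\ge\kappa^{2^{\alpha k}}.$$

*Then there is a diagonal pair $\bar z\in\mathcal C_\mu(R)$ such that no function of cost at most $k$ at $\bar z$ is $\kappa$-regular at $\bar z$.*

*Proof.* Draw $7N$ clusters independently and uniformly. By Lemmas 2 and 3, the probability that some sequence of operations and some $c$ resolve at least $4N$ of them is at most

$$4^k\,(2^{O(k)}L^3)^N\,2^{7N}\,(2^{O(k)}/L)^{4N}\le(2^{O(k)}/L)^N.$$

This is less than $1$ for a suitable $L=2^{O(k)}$. Fix clusters $(\sigma_i,\ell_i)$, $i=1,\dots,7N$, for which the event does not occur.

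We build $\bar z$ from these clusters, using $n\ge28N$. On the first $n-21N$ indices, put $(\bar x_{ii},\bar y_{ii})=(s_i,\mu^2/s_i)$, where $s_i=\kappa^{\sigma_i}$ for $i\le7N$ and $s_i=2$ otherwise. On the last $21N$ indices, put $(\bar x_{jj},\bar y_{jj})=(\mu^2/t_j,t_j)$. Three of these indices are assigned to each cluster $i$, with

$$t_j=\kappa^{\sigma_i-\ell_i},\quad\kappa^{\sigma_i},\quad\kappa^{\sigma_i+\ell_i}.$$

Then $I\preceq\bar x+\bar y\preceq2\kappa^{L^2+3L}I$, so $\bar z\in\mathcal C_\mu(R)$ if $\alpha$ is large enough. We consider only the $21N$ index pairs $(i,j)$ with $j$ assigned to $i$. They satisfy $i<j$ and $s_i,t_j\ge\kappa^4\ge4\kappa^2$.

Suppose that $\phi(z)=\Phi(z;c(z))$ near $\bar z$ and that $\phi$ is $\kappa$-regular at $\bar z$. Let $\bar c:=c(\bar z)$, and let $T$ be the Jacobian of $\Phi(\cdot\,;\bar c)$ at $\bar z$. By the chain rule, $\nabla\phi(\bar z)$ agrees with $T$ on the kernel of $\nabla c(\bar z)$, which has codimension at most $N$.

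Let $J_{ij}:=e_ie_j^T+e_je_i^T$. The operations (5) preserve the matrices that are diagonal apart from the block indexed by $\{i,j\}$, and they act on this block as in Sec. 2. Hence $T(J_{ij},0)$ and $T(0,J_{ij})$ are supported on the positions $(i,j)$ and $(j,i)$. Their $(i,j)$ entries are $K_{ij}:=K(s_i,t_j)$ and $K'_{ij}:=K'(s_i,t_j)$, respectively.

We claim that each of the three inequalities

$$|K_{ij}+K'_{ij}|\ge\kappa^{-1},\qquad |K_{ij}+K'_{ij}|\le\kappa,\qquad |s_iK_{ij}-t_jK'_{ij}|\le2\kappa \tag{12}$$

fails for at most $N$ pairs. Suppose that the first fails for $N+1$ pairs. Some nonzero combination $u=\sum u_{ij}J_{ij}$ over these pairs satisfies $\nabla c(\bar z)(u,u)=0$. Since $\phi$ takes symmetric values,

$$\nabla\phi(\bar z)(u,u)=T(u,u)=\sum(K_{ij}+K'_{ij})u_{ij}J_{ij},$$

which contradicts (6). The second inequality is treated in the same way. For the third, take combinations of $\Omega_{ij}:=e_je_i^T-e_ie_j^T$ and use (7), noting that

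$$([\Omega_{ij},\bar x],[\Omega_{ij},\bar y])=\Big(1-\frac{\mu^2}{s_it_j}\Big)(s_iJ_{ij},-t_jJ_{ij})$$

and that the scalar factor is at least $1/2$.

A pair satisfying (12) is good, because $t_j\ge4\kappa^2$ and

$$(s_i+t_j)K_{ij}=t_j(K_{ij}+K'_{ij})+(s_iK_{ij}-t_jK'_{ij}).$$

So at most $3N$ pairs are not good, and $\bar c$ resolves at least $4N$ of the clusters. This contradicts their choice. □

**Corollary 1.** *Let $\mu\in\{0,1\}$, $\kappa\ge2$, $R\ge\kappa^2$ and $k\ge1$. If $\phi$ is $\kappa$-regular and has cost at most $k$ at every point of $\mathcal C_\mu(R)$, then*

$$k\ge\min\Big\{\frac{\sqrt n}{22},\ \frac{\log_2\log_\kappa R}{\alpha}\Big\}.$$

*In particular, if this hypothesis holds for all $R$, then $k\ge\sqrt n/22$, however $\kappa$ depends on $n$.*

*Proof.* Otherwise $28(k+3)^2\le448k^2\le n$ and $R\ge\kappa^{2^{\alpha k}}$, contrary to Prop. 1. □

Thus a function that vanishes on the central set and has cost at most $k$, with $1\le k<\sqrt n/22$, can satisfy (6) on $\mathcal C_\mu(R)$ only if $\kappa$ grows like a positive power of $R$. The case $\mu=0$ applies to every complementarity function, including the limit $\phi_0$ used in the accelerated step of [4].

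## 4. Sharpness of the lower bound

The following proposition shows that both terms in Cor. 1 are attained within the class (3). Part (a) uses the method of [15], and part (b) uses the scaled Newton iteration (see [2, 13]).

**Proposition 2.** (a) *The CHKS function $\psi_1$ has cost at most $2\sqrt n$ at every point.*

(b) *For each $R\ge4$ there is a $g\in\mathcal{CM}$ with $g(0)\le2$ such that the function $\phi_1$ in (3) has cost $O(\log\log R)$ wherever $\|x-y\|_2\le R$.*

*Proof.* (a) Let $a:=x-y$ have characteristic polynomial $\pi_a$, and let $g(\tau)=(\tau+(\tau^2+4)^{1/2})/2$. By the Cayley–Hamilton theorem, $g(a)=P_a(a)$, where

$$P_a(\tau):=\frac1{2\pi \mathrm i}\oint g(\zeta)\,\frac{\pi_a(\zeta)-\pi_a(\tau)}{(\zeta-\tau)\pi_a(\zeta)}\,d\zeta$$

and the contour encloses the spectrum within $|\mathrm{Im}\,\zeta|<2$. This polynomial has degree less than $n$, and its coefficients are analytic in $a$. With $p=\lceil\sqrt n\rceil$, compute $a^2,\dots,a^p$ and apply Horner's rule in $a^p$. This takes $2(p-1)$ products.

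(b) For $|\tau|\le2R$, let $h(\tau):=(\tau^2+4)^{1/2}$. Put $h_0:=3R$, $\lambda_0:=\ln(3R)$ and

$$h_{j+1}:=\tfrac12\big(e^{-\lambda_j/2}h_j+e^{\lambda_j/2}(\tau^2+4)/h_j\big),\qquad \lambda_{j+1}:=\ln\cosh(\lambda_j/2).$$

The errors $v_j:=\ln(h_j/h)$ satisfy $v_{j+1}=\ln\cosh(v_j-\lambda_j/2)$, so $0\le v_j\le\lambda_j$. Also $\lambda_{j+1}\le\min\{\lambda_j/2,\lambda_j^2/8\}$. Differentiating in $\tau$, we have $|v_0'|,|v_0''|\le1$ and

$$|v_{j+1}'|\le\min\{1,\lambda_j\}|v_j'|,\qquad |v_{j+1}''|\le|v_j'|^2+\min\{1,\lambda_j\}|v_j''|.$$

Hence $|v_j|,|v_j'|,|v_j''|\le R^{-10}$ for some $j=O(\log\log R)$.

The quantities $h-|\tau|$, $1-|h'|$ and $h''$ are all at least $4/(27R^3)$. It follows that $h_j=he^{v_j}$ satisfies $h_j>|\tau|$, $|h_j'|<1$ and $h_j''>0$. Extend $h_j-|\tau|$ beyond $\pm2R$ by decaying exponentials that match its value and slope. Then $g:=(\tau+h_j)/2$ belongs to $\mathcal{CM}$ and $g(0)\le2$. For $\|a\|_2<2R$, the recursion computes $g(a)$ in $2j+1$ steps. □

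Both functions are $4$-regular on $\mathcal C_1$, and $\|x-y\|_2\le R$ on $\mathcal C_1(R)$. So for fixed $\kappa\ge4$, the least worst-case cost of a $\kappa$-regular smoothing function on $\mathcal C_1(R)$ has the order $\min\{\sqrt n,\log\log R\}$, up to an additive constant.

## 5. Lower bound on the number of roots

Proposition 2(a) leaves the work of an eigenvalue computation inside its free coefficients. We now count scalar operations as well. A *finite program* is a computation tree of finite depth whose inputs are $\mu$ and the entries of $x,y$. It may use real constants, the four arithmetic operations, real roots of any order, and sign tests.

The following result adapts Rabin's bound for testing $n$ inequalities [12, 16]. The adaptation is needed because roots are allowed and because $\phi_\mu$ reveals the signs only in the limit $\mu\downarrow0$.

**Proposition 3.** *If a finite program evaluates a family $\phi_\mu$ satisfying (2), then on some input it performs at least $n$ root extractions and sign tests in total.*

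*Proof.* Let $\mathcal R$ be the field of real Hahn series in the monomials $\varepsilon^\gamma=\varepsilon_0^{\gamma_0}\cdots\varepsilon_n^{\gamma_n}$, with $\gamma\in\mathbb Q^{n+1}$ ordered lexicographically. Both $\mathcal R$ and the subfield $\mathcal R'$ of series not involving $\varepsilon_0$ are real closed. The element $\varepsilon_0$ is smaller than every positive element of $\mathcal R'$. The family $\phi_\mu$ and its limit $\phi_0$ are semialgebraic. By Tarski's transfer principle, the program and (2) remain valid over $\mathcal R$.

Run the program on $x=\mathrm{diag}[\varepsilon_1,\dots,\varepsilon_n]$, $y=0$, $\mu=\varepsilon_0$, and suppose that it performs fewer than $n$ roots and tests. Let $\Gamma$ be the group generated by $\mathbb Z^{n+1}$ and the leading exponents of the nonzero roots. Then $\Gamma\cong\mathbb Z^{n+1}$. By the binomial series, every computed value has its exponents in $\Gamma$.

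The homomorphisms $\chi:\Gamma\to\{\pm1\}$ form a vector space of dimension $n+1$ over the field with two elements. Require $\chi=1$ on the leading exponents of $\mu$, of each nonzero root, and of each nonzero tested value. These are at most $n$ linear conditions, so they have a nontrivial solution $\chi$. By the definition of $\Gamma$, it equals $-1$ on the exponent of some $\varepsilon_i$ with $i\ge1$.

The field automorphism $\varepsilon^\gamma\mapsto\chi(\gamma)\varepsilon^\gamma$ fixes $\mu$ and the real constants. It preserves the signs of all roots and tested values. It therefore carries our run to the run on $(x',0,\mu)$, where $x'=\mathrm{diag}[\pm\varepsilon_1,\dots,\pm\varepsilon_n]\not\succeq0$.

By (2), $\phi_\mu(x,0)$ is bounded by a real multiple of $\mu$. Since leading exponents are preserved, so is $\phi_\mu(x',0)$, and hence so is $\phi_0(x',0)$. The entries of $\phi_0(x',0)$ lie in $\mathcal R'$, so they vanish. This contradicts $(x',0)\notin\mathcal C_0$. □

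## 6. Description of a finitely computable smoothing function

We now construct a function that nearly attains Cor. 1 and Prop. 3 together. It is obtained from a fixed number of Newton steps for the square root in (4) (see [8]). The difficulty is to keep $\nabla H_\mu$ invertible for every monotone $F$, since the margin by which $\psi_\mu$ has this property tends to zero as $\|z\|/\mu$ grows.

Write $a:=x-y$ and $b:=x+y$. We first need a scalar estimate of $\rho:=\|\psi_0(z)\|+\mu$. Its first ingredient compares $|a|$ with $|b|$. Put

$$A:=a^2+\mu^2I,\qquad B:=b^2+\mu^2I,\qquad (A+B)\bullet\Lambda=B-A,\qquad \Theta^2:=\langle B-A,\Lambda\rangle, \tag{13}$$

where the third equation defines $\Lambda\in\mathcal S$.

Its second ingredient measures how far $b$ is from being positive semidefinite. As in the derivative relaxations of [17], we use derivatives of the characteristic polynomial. For $l=1,\dots,n$, let $p_l(t)=\prod_{j=1}^l(t+\theta_{lj})$ be the monic multiple of the $(n-l)$th derivative of $\det(tI+b)$. The $\theta_{lj}$ are real. Put

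$$d_l:=\sum_j\prod_{i\ne j}(\theta_{li}^2+\mu^2)=\mu^{-1}\mathrm{Im}\big(p_l(\mathrm i\mu)\,p_l'(-\mathrm i\mu)\big),$$

$$f_l:=p_l(0)/\sqrt{d_l},\qquad \gamma_l:=(f_l^2+\mu^2)^{1/2}-f_l.$$

Our estimate is

$$\nu:=10n^3\Big(\mu^2+\Theta^2+\sum_{l=1}^n\gamma_l^2\Big)^{1/2}. \tag{14}$$

Fix $\epsilon>0$ and an integer $m$. For $0<\eta\le\nu/2$, define

$$Y_0:=b+2\nu I,\qquad 2Y_j\bullet Y_{j+1}=Y_j^2+a^2+4\eta^2I,\qquad \Psi(\eta):=\tfrac12(b-Y_m). \tag{15}$$

Our function is given by two passes of (15):

$$\eta_0^2:=\mu^2+\epsilon^2\nu^2,\qquad \eta_1^2:=\mu^2+\epsilon^2\|\Psi(\eta_0)\|^2,\qquad \phi_\mu(z):=\Psi(\eta_1). \tag{16}$$

Raising the smoothing parameter to about $\epsilon\rho$ makes the number of Newton steps independent of the input. The second pass makes this parameter almost constant on the level sets of $\phi_\mu$, as invertibility requires.

From now on, $C$ denotes positive quantities bounded by a fixed power of $2n$, independently of $\epsilon$ and $m$. Similarly, $C_\epsilon$ denotes quantities bounded by a fixed power of $2n/\epsilon$. We take $\epsilon$ to be a fixed negative power of $2n$, small enough that $C\epsilon\le1/100$ for each of the finitely many $C$ that occur. We then take $m$ to be a sufficiently large absolute multiple of $\lceil\log_2(2n/\epsilon)\rceil$.

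**Lemma 4.** *For all $z$ and $\mu>0$, we have $2\rho\le\nu\le C\rho$.*

*Proof.* See the Appendix.

Since $b=|a|+2\psi_0(z)$, Lemma 4 gives

$$Y_0\succeq|a|+\nu I\succeq(a^2+4\eta^2I)^{1/2}\qquad\text{for }0<\eta\le\nu/2. \tag{17}$$

## 7. Differential properties and invertibility of the Jacobian

For $h\succ0$, define the dual norms $\|X\|_h:=\|h^{1/2}Xh^{1/2}\|$ and $\|X\|_h^*:=\|h^{-1/2}Xh^{-1/2}\|$. The first increases with $h$ and the second decreases. The solution of $h\bullet X=W$ is positive semidefinite when $W$ is. Computing entries in an eigenbasis of $h$ gives

$$h\bullet X=W\ \Rightarrow\ \|X\|_h\le\|W\|,\qquad h\bullet X=D\bullet E\ \Rightarrow\ \|X\|_h\le2\|D\|_h^*\|E\|_h. \tag{18}$$

Fix a point $(z,\mu)$, a direction $(u,v,\dot\mu)$, and a number $0<\eta\le\nu/2$. Let $h:=(a^2+4\eta^2I)^{1/2}$ and $r:=\psi_\eta(z)$, so that $b=h+2r$. We differentiate $h$ and $r$ with $\eta$ held fixed. In an eigenbasis of $a$, with eigenvalues $a_i$ and $h_i$,

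$$\dot h_{ij}=\frac{a_i+a_j}{h_i+h_j}\,\dot a_{ij}. \tag{19}$$

We measure the direction by

$$\delta:=\|\dot a\|_h^*,\qquad S:=\eta\delta+\|\dot r\|+|\dot\mu|.$$

Note that $\|\dot h\|_h^*\le\delta$ and $2\eta\|X\|\le\|X\|_h$. The next lemma shows that $\nu$ responds only to relative changes of the large eigenvalues.

**Lemma 5.** *We have $|\dot\nu|\le C(\nu\delta+\|\dot r\|+|\dot\mu|)$.*

*Proof.* See the Appendix.

Using Lemma 5, we bound the error of the Newton iteration and its derivative.

**Lemma 6.** *Let $\eta'$ be a smooth function of $(z,\mu)$ with $\epsilon\nu/C\le\eta'\le\nu/2$ at the given point. Run (15) with $\eta'$, and put $h':=(a^2+4\eta'^2I)^{1/2}$ and $E_j:=Y_j-h'$.*

(a) *The iteration is well defined and $\|E_m\|\le\epsilon\eta'$.*

(b) *If also $\eta/C\le\eta'\le C\eta$ and $|\dot\eta'|\le CS$, then $\|\dot h'-\dot h\|\le CS$ and $\|\dot E_m\|_{h'}\le\epsilon\eta'S$.*

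*Proof.* (a) The recursion is equivalent to

$$Y_j\bullet E_{j+1}=\tfrac12E_j^2. \tag{20}$$

By (17) and induction, $E_j\succeq0$, so $Y_j\succeq h'\succeq2\eta'I$ and $Y_j\succeq E_j$. The traces $t_j:=\mathrm{tr}[E_j]$ therefore satisfy

$$t_{j+1}=\tfrac12\mathrm{tr}[Y_j^{-1}E_j^2]\le\min\{t_j/2,\ t_j^2/(4\eta')\}.$$

Since $t_0\le C\nu\le C_\epsilon\eta'$, there is an $m_0=O(\log(2n/\epsilon))$ such that

$$\|E_{m_0+i}\|\le t_{m_0+i}\le4\eta'\,2^{-2^i}\qquad\forall i\ge0. \tag{21}$$

This proves (a).

(b) The derivative $\dot h'$ is given by (19), with $h'$ in place of $h$, plus the term $4\eta'\dot\eta'(h')^{-1}$. Using $|h_i-h_i'|\le2|\eta-\eta'|$ and $h'\succeq h/C$, we obtain

$$\|\dot h'-\dot h\|\le2|\eta-\eta'|\delta+2\sqrt n\,|\dot\eta'|\le CS,\qquad \|\dot h'\|_{h'}^*\le CS/\eta'.$$

By Lemma 5, $\dot E_0=2\dot r+2\dot\nu I+\dot h-\dot h'$ has norm at most $C_\epsilon S$. Differentiating (20) gives

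$$Y_j\bullet\dot E_{j+1}=(E_j-E_{j+1})\bullet\dot E_j-\dot h'\bullet E_{j+1}.$$

By (18) and (20), $\|E_{j+1}\|_{Y_j}\le t_j^2/2$. A second use of (18) yields

$$2\eta'\|\dot E_{j+1}\|\le\|\dot E_{j+1}\|_{h'}\le\|\dot E_{j+1}\|_{Y_j}\le2t_j\|\dot E_j\|+CSt_j^2/\eta'.$$

Since $t_j\le C_\epsilon\eta'$, induction gives $\|\dot E_j\|\le C_\epsilon^{j+1}S$, and then $\|\dot E_m\|_{h'}\le t_{m-1}C_\epsilon^{m+1}S$. For our choice of $m$, the doubly exponential decay in (21) makes this at most $\epsilon\eta'S$. □

We can now prove the main properties of the construction.

**Proposition 4.** *The function $\phi_\mu(z)$ in (16) is real analytic for $\mu>0$, homogeneous of degree one in $(z,\mu)$, and orthogonally invariant. Moreover, the following hold for all $z$ and $\mu,\mu'>0$.*

(a) *It has cost $O(\sqrt n\log2n)$. Including the coefficients, it is evaluated by $O(n^{3.5}\log2n)$ arithmetic operations, $n+1$ square roots and no sign tests.*

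(b) *We have $\|\phi_\mu(z)-\psi_\mu(z)\|\le\frac1{10}(\|\psi_\mu(z)\|+\mu)$ and $\|\phi_\mu(z)-\phi_{\mu'}(z)\|\le2\sqrt n\,|\mu-\mu'|$. In particular, (2) holds.*

(c) *We have $\|\nabla\phi_\mu(z)(u,u)-u\|\le\frac1{10}\|u\|$ for all $u\in\mathcal S$. In particular, $\phi_1$ is $2$-regular on $\mathcal C_1$.*

(d) *If $(u,v)\ne0$ and $\nabla\phi_\mu(z)(u,v)=0$, then $\langle u,v\rangle<0$.*

*Proof.* We first compare $\eta_0$ and $\eta_1$. Since $\mu\le\nu/10$, we have $\epsilon\nu\le\eta_0\le\nu/6$. The function $\psi_\eta$ is $\sqrt n$-Lipschitz in $\eta$, so Lemma 6(a) gives $\|\Psi(\eta_0)-\psi_0(z)\|\le C\eta_0$. Together with Lemma 4, this yields

$$\eta_1\le\mu+\epsilon(\rho+C\eta_0)\le3\eta_0,\qquad \eta_0\le\mu+C\epsilon\rho\le C\eta_1+\eta_0/2.$$

Thus $\eta_0/C\le\eta_1\le3\eta_0\le\nu/2$, and Lemma 6(a) applies to $\eta_1$ too. So $\phi_\mu$ is well defined. Analyticity, homogeneity and invariance follow from the formulas.

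Next we estimate derivatives, taking for the constant $\eta$ the value of $\eta_1$ at the given point. By Lemma 5, $|\dot\eta_0|\le|\dot\mu|+\epsilon|\dot\nu|\le CS$. Apply Lemma 6(b) with $\eta'=\eta_0$. The derivative of $\Psi(\eta_0)$ is $\dot r+(\dot h-\dot h'-\dot E_m)/2$, so its norm is at most $CS$. Hence $|\dot\eta_1|\le|\dot\mu|+C\epsilon S$.

Now apply Lemma 6(b) with $\eta'=\eta_1$. Since $\dot\phi-\dot r=-2\eta\dot\eta_1h^{-1}-\dot E_m/2$, we obtain

$$2\eta\|\dot\phi-\dot r\|\le\|\dot\phi-\dot r\|_h\le\eta\big(2\sqrt n\,|\dot\mu|+C\epsilon S\big). \tag{22}$$

(a) Only $\eta_0^2$, $\eta_1^2$, $\Theta^2$ and $\gamma_l^2$ enter the formulas, and

$$\gamma_l^2=\big((p_l(0)^2+\mu^2d_l)^{1/2}-p_l(0)\big)^2/d_l.$$

So $n$ square roots give the $\gamma_l^2$, and one more gives $\nu$.

The characteristic polynomial of a symmetric matrix $Y$ follows from Newton's identities and the traces $\langle Y^i,Y^{jp}\rangle$, where $0\le i,j\le p=\lceil\sqrt n\rceil$. This takes $O(\sqrt n)$ products.

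It remains to solve $2m+1$ equations $Y\bullet X=W$ with $Y\succ0$. We use Jameson's method [9]. Let $\pi$ be the characteristic polynomial of $Y$. Then

$$\pi\left(\begin{bmatrix}Y&2W\\0&-Y\end{bmatrix}\right)=\begin{bmatrix}0&-X\pi(-Y)\\0&\pi(-Y)\end{bmatrix},$$

and $\pi(-Y)$ is invertible. Evaluating $\pi$ as in Prop. 2(a), we find $X$ with $O(\sqrt n)$ products and one inversion. Since $m=O(\log2n)$, the counts follow.

(b) We have $\eta_1-\mu\le\epsilon\|\Psi(\eta_0)\|\le C\epsilon\rho$. Therefore

$$\|\phi_\mu(z)-\psi_\mu(z)\|\le\sqrt n(\eta_1-\mu)+\epsilon\eta_1\le C\epsilon\rho.$$

As $\rho\le\|\psi_\mu(z)\|+2\sqrt n\mu$, the first inequality follows. The second follows from (22) with $u=v=0$. Thus $\phi_0:=\lim_{\mu\downarrow0}\phi_\mu$ exists and satisfies $\|\phi_0-\psi_0\|\le\|\psi_0\|/10$. Its zero set is therefore $\psi_0^{-1}(0)=\mathcal C_0$.

(c) Take $u=v$ and $\dot\mu=0$ in (22). Then $\delta=0$ and $\dot r=u$, which gives the inequality. On $\mathcal C_1$, part (b) gives $\|\phi_1\|\le1/10$, so (7) follows from invariance.

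(d) With $\dot\phi=0$ and $\dot\mu=0$, (22) gives $\|\dot r\|_h\le C\epsilon(\eta^2\delta+\|\dot r\|_h)$. Hence $\|\dot r\|_h\le\eta^2\delta/2$. In particular $\delta>0$, since otherwise $\dot a=\dot b=0$.

Write $a_i=2\eta\sinh\tau_i$. By the log-convexity of $\cosh$,

$$1-\Big(\frac{a_i+a_j}{h_i+h_j}\Big)^2=\cosh^{-2}\Big(\frac{\tau_i+\tau_j}2\Big)\ge\frac{4\eta^2}{h_ih_j}.$$

So (19) gives $\|\dot a\|^2-\|\dot h\|^2\ge4\eta^2\delta^2$. Consequently

$$4\langle u,v\rangle=\|\dot h+2\dot r\|^2-\|\dot a\|^2\le-4\eta^2\delta^2+4\delta\|\dot r\|_h+\|\dot r\|_h^2/\eta^2<0.\qquad\square$$

On diagonal matrices, each equation $Y\bullet X=W$ is solved by one inversion and one product. The same function then takes only $O(\log2n)$ steps. So the $\sqrt n$ bound of Cor. 1 is specific to the semidefinite setting.

The following corollary shows that the new function can be used in the method of [4].

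**Corollary 2.** *Let $\phi_\mu$ be given by (16), and let $F$ be monotone.*

(a) *$\nabla H_\mu(z)$ is invertible for all $z$ and $\mu>0$. If $F$ is strongly monotone and $\nabla F$ is bounded, the inverses are uniformly bounded.*

(b) *Let $(z^0,\mu_0)\in\mathcal N_\beta$ and $\beta':=(10\beta+1)/9$. Suppose that some $\hat x$ satisfies $\hat x\succ\beta'\mu_0I$ and $F(\hat x)\succ2\beta'\mu_0I$. Then Algorithm 1 of [4], with $\varrho=2$, is well defined. Its iterates are bounded, $\mu_t\to0$, and every cluster point solves (1).*

*Proof.* (a) Let $M:=\nabla F(x)$. A vector in the kernel of $\nabla H_\mu(z)$ has the form $(u,Mu)$ with $\langle u,Mu\rangle\ge0$. By Prop. 4(d), it is zero.

Next suppose that $\nabla H_\mu(z)(u,v)=(p,q)$. By Prop. 4(c), some $d$ with $\|d\|\le2\|p\|$ satisfies $\nabla\phi_\mu(z)(d,d)=p$. Then Prop. 4(d) gives $\langle u-d,Mu-q-d\rangle\le0$. If $F$ has modulus $\lambda>0$, this implies $\lambda\|u-d\|\le\|Md-q-d\|$. This bounds $u$ and $v=Mu-q$.

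(b) By Prop. 4(b), $\mathcal N_\beta$ is contained in the CHKS neighborhood with parameter $\beta'$. Under the assumption on $\hat x$, the part of that neighborhood with $\mu\le\mu_0$ is bounded [4, Lemma 8].

Proposition 1(a) of [4] now gives the remaining claims. It requires that $\phi_\mu$ be $C^1$, homogeneous and $\sqrt n\varrho$-Lipschitz in $\mu$, and that $\nabla H_\mu$ be invertible. It also requires that limits of points with $\phi_\mu\to0$ and $\mu\to0$ lie in $\mathcal C_0$. These conditions follow from Prop. 4 and part (a). □

## 8. Possible extensions

The term $\sqrt n$ in Cor. 1 governs formulas that are valid for all inputs. Within the range of floating-point numbers, the relevant term is $\log\log R$, which is small. We make no claim about the practical speed or numerical stability of (16), and we have not analyzed convergence rates for it.

Several questions remain. The proof of Prop. 1 fixes the order of the indices, so it does not cover Cholesky factorization with pivoting. It also does not cover programs with constant matrices other than $I$. Can either device give a uniformly regular smoothing function with a bounded number of steps? It would also be of interest to remove the factor $\log n$ from Prop. 4(a), and to decide whether the least number of square roots is $n$ or $n+1$.

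## 9. Appendix

We first record some facts used in both proofs. Fix $l$, drop it from the notation, and put

$$w_j:=(\theta_j^2+\mu^2)^{1/2},\qquad \omega:=\Big(\sum_jw_j^{-2}\Big)^{-1/2}.$$

Then $f=\omega\prod_j(\theta_j/w_j)$. Since $\prod_j(1-\mu^2/w_j^2)\ge1-\mu^2/\omega^2$, we have

$$|f|\le\min_j|\theta_j|,\qquad |f|\le\omega\le(f^2+\mu^2)^{1/2}. \tag{23}$$

From (13) and $-(A+B)\preceq B-A\preceq A+B$, we obtain

$$\|\Lambda\|_2\le1,\qquad \Theta^2=\langle A+B,\Lambda^2\rangle=\max_{X\in\mathcal S}\big\{2\langle B-A,X\rangle-\langle A+B,X^2\rangle\big\}. \tag{24}$$

*Proof of Lemma 4.* Let $\lambda:=\max\{0,-\lambda_{\min}(b)\}$. We claim that

$$\frac{\lambda}{2n^{5/2}}\le\max_l\gamma_l\le2\lambda+\mu. \tag{25}$$

If $f\ge0$, then $\gamma\le\mu$. If $f<0$, then some $\theta_j$ is negative, and it lies in $[-\lambda,0)$ by Rolle's theorem. So (23) gives the upper bound.

For the lower bound, we may scale so that $\lambda=1$. Let $e_0=1,e_1,\dots,e_n$ be the elementary symmetric functions of the eigenvalues of $b$. Their sum is $\det(I+b)=0$. If $e_l$ is the most negative of them, then $|e_j|\le n|e_l|$ for all $j$. The polynomial $p_l$ is a positive multiple of

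$$\sum_{j=0}^l\binom{n-l+j}{j}e_{l-j}\,t^j.$$

For $|t|\le1/(2n^2)$, the terms with $j\ge1$ have total modulus at most $n|e_l|\sum_{j=1}^l(2n)^{-j}<|e_l|$. Thus all $|\theta_{lj}|>1/(2n^2)$. Since $f_l<0$, (23) gives $\gamma_l\ge\omega\ge1/(2n^{5/2})$. This proves (25).

Let $\Delta:=\|B^{1/2}-A^{1/2}\|$. We claim next that

$$\Delta/\sqrt2\le\Theta\le\sqrt2\,\Delta. \tag{26}$$

Since $B-A=(B^{1/2}+A^{1/2})\bullet(B^{1/2}-A^{1/2})$, (24) gives

$$\Theta^2\le\|(B^{1/2}+A^{1/2})\Lambda\|\,\Delta\le\sqrt2\,\Theta\Delta.$$

For the other inequality we use the basis of Fuchs and Caves [6]. Take $T\succ0$ with $TAT=B$, and restrict (24) to matrices $X$ that are diagonal in an eigenbasis of $T$. Then

$$\Theta^2\ge\sum_i\frac{(B_{ii}-A_{ii})^2}{B_{ii}+A_{ii}}\ge\sum_i\big(\sqrt{B_{ii}}-\sqrt{A_{ii}}\big)^2=\|A^{1/2}T-A^{1/2}\|^2.$$

Now $|A^{1/2}T|=B^{1/2}$. The Araki–Yamagami inequality [1], which states that $\||P|-|Q|\|\le\sqrt2\|P-Q\|$ for square matrices $P,Q$, completes the proof of (26).

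Finally, $\|B^{1/2}-b\|_2\le2\lambda+\mu$ and $\|A^{1/2}-|a|\|_2\le\mu$. Hence

$$\big|\Delta-2\|\psi_0(z)\|\big|\le2\sqrt n(\lambda+\mu).$$

With (25) and (26), this gives

$$\rho\le\mu+\Theta+\sqrt n(\lambda+\mu)\le(2+\sqrt n+2n^3)\frac{\nu}{10n^3}\le\frac\nu2.$$

The bound $\nu\le C\rho$ follows from the same inequalities and $\lambda\le2\|\psi_0(z)\|$. □

*Proof of Lemma 5.* Scale the direction so that $\nu\delta+\|\dot r\|+|\dot\mu|=\nu$. We must show that $|\dot\nu|\le C\nu$.

We first remove a rotation from the direction. In an eigenbasis of $a$, put

$$G_{ij}:=\frac{2\dot h_{ij}}{h_i+h_j},\qquad D_{ij}:=\min\{h_i,h_j\}\,G_{ij},\qquad \Omega_{ij}:=\tfrac12\,\mathrm{sign}(h_j-h_i)\,G_{ij}.$$

Then $\Omega$ is skew-symmetric and $\dot h=D+[\Omega,h]$. Each of $\|\Omega\|$, $\|Dh^{-1}\|$ and $\|D\|_h^*$ is at most $\|G\|\le\delta\le1$.

The scalar $\nu$ depends only on $(A,b,\mu)$, hence on $(h,r,\mu)$. It is unchanged when $h$ and $r$ are conjugated by the same orthogonal matrix. We may therefore replace $(\dot h,\dot r)$ by $(D,s)$, where $s:=\dot r-[\Omega,r]$. By Lemma 4, $\|r\|,\|s\|\le C\nu$. In the new direction,

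$$\dot b=D+2s,\qquad \dot A=2h\bullet D+2\mu\dot\mu I,\qquad \dot B=2b\bullet\dot b+2\mu\dot\mu I.$$

By (24), the derivative of $\Theta^2$ is $2\langle\Lambda,\dot B-\dot A\rangle-\langle\Lambda^2,\dot A+\dot B\rangle$. This equals

$$8\langle D\Lambda,r\rangle+8\langle b\Lambda,s\rangle-2\langle h\Lambda,D\Lambda\rangle-2\langle b\Lambda,\dot b\Lambda\rangle-4\mu\dot\mu\|\Lambda\|^2.$$

Again by (24), $\|b\Lambda\|\le\Theta$ and $\|D\Lambda\|^2\le\|h\Lambda\|^2\le\Theta^2+4n\eta^2$. So every term is at most $C\nu^2$ in modulus.

It remains to bound $\dot\gamma$. By (17), $\pm\dot b\preceq h+C\nu I\preceq C(b+2\nu I)$. The ordered numbers $\theta_j$ are nondecreasing functions of $b$ in the semidefinite order. Indeed, this holds for eigenvalues, and the critical points of a real-rooted polynomial are nondecreasing functions of its roots. Also $\theta_j(\tau b+\tau'I)=\tau\theta_j(b)+\tau'$ for $\tau>0$. Hence, for small $|t|$,

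$$|\theta_j(b+t\dot b)-\theta_j(b)|\le C|t|(w_j+2\nu).$$

Differentiating $f=\prod_j\theta_j/\sqrt d$ gives $|\partial f/\partial\theta_j|\le2\omega/w_j$ and $|\partial f/\partial\mu|\le\mu/\omega\le\sqrt n$. Since $\omega\le w_j$, it follows that $|\dot f|\le C(\omega+\nu)$. Now

$$\dot\gamma=\frac{\mu\dot\mu-\gamma\dot f}{(f^2+\mu^2)^{1/2}}.$$

Using (23), $\gamma\le\nu$ and $\gamma\le2(f^2+\mu^2)^{1/2}$, we obtain $|\dot\gamma|\le C\nu$. Differentiating (14) gives $|\dot\nu|\le C\nu$. □
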